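# A short proof of the optimal-parameter theorem for accelerated Hermitian and skew-Hermitian splitting iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Golub determined the optimal parameters of the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration for saddle-point problems with a Hermitian positive-definite (1,1)-block, a zero (2,2)-block and a constraint block of full rank. We give a short, self-contained proof of their theorem under the same hypotheses. The iteration matrix is the Cayley transform of a block-triangularly preconditioned matrix. Apart from one explicit eigenvalue, the eigenvalues of that matrix form pairs whose products are proportional to the eigenvalues of the preconditioned Schur complement. The triangle inequality then gives the sharp lower bound on the convergence factor, and its equality case identifies the optimal parameters. Convergence for all positive parameters is obtained on the way.

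*Keywords:* saddle-point problem; Hermitian and skew-Hermitian splitting; optimal parameter; Cayley transform.

## 1. Introduction

This paper concerns the saddle-point system

$$Ax\equiv\begin{bmatrix}B&E\\-E^*&O\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b. \tag{1.1}$$

Throughout, $p\geqslant q\geqslant1$, the matrix $B\in\mathbb C^{p\times p}$ is Hermitian positive definite, and $E\in\mathbb C^{p\times q}$ has rank $q$. Applications and solvers are surveyed in Benzi *et al.* (2005).

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai *et al.* (2003) was applied to such systems by Benzi & Golub (2004) and, in preconditioned form, by Bai *et al.* (2004). Bai & Golub (2007) added a second parameter and called the result the AHSS iteration. They proved that it converges for all positive parameters. Their main theorem gives the best parameters and shows that the best convergence factor is

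$$\frac{\sqrt[4]{\kappa}-1}{\sqrt[4]{\kappa}+1},$$

where $\kappa$ is the ratio of the extreme eigenvalues of the preconditioned Schur complement. For later developments, see Bai (2009) and Noormohammadi Pour & Sadeghi Goughery (2017).

The proof in Bai & Golub (2007) starts from expressions by radicals for the eigenvalues, whose derivation is deferred to other papers. It then writes the spectral radius as a piecewise function, establishes monotonicity properties, solves six systems of equations and inequalities, and finishes with a minimization by calculus. Another possible route, familiar from successive overrelaxation (SOR) theory (Young, 1971), is to apply a root-location criterion to a rescaled real quadratic and to eliminate a parameter from the resulting inequalities.

The proof given here needs none of these steps. We compute one determinant and use only the sum and the product of the roots of its quadratic factors. If the convergence factor is $r$, the Cayley transforms of all eigenvalues have moduli between $1/R$ and $R$, where $R=(1+r)/(1-r)$. Two products of two such numbers have ratio $\kappa$. Hence $\kappa\leqslant R^4$, which is the sharp bound.

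The ingredients have a history. The splitting of the spectrum into pairs is due to Bai *et al.* (2004) and Bai & Golub (2007). Exchanging the unit disc for a half-plane by a Cayley transform is classical (see Taussky, 1964). Bounding a spectral radius from below by a product of eigenvalues goes back to Kahan (1958). The closest argument that we know is that of Arjevani *et al.* (2015), who bound the convergence factors of multistep optimization methods through the value of a characteristic polynomial at $1$; our bound amounts to using the ratio of the values at $1$ and $-1$. Attaining the optimum by making all pairs complex conjugate is the familiar mechanism of optimal SOR and second-order Richardson iterations (Young, 1971; Golub & Varga, 1961). Our contribution is the use of these ideas for AHSS, which to our knowledge is new. No result of the works cited is assumed in the proofs.

Section 2 recalls the iteration and rewrites it. Section 3 proves convergence and optimality, and Section 4 contains concluding remarks.

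## 2. The AHSS iterations

Fix a Hermitian positive-definite matrix $C\in\mathbb C^{q\times q}$. For parameters $\alpha,\beta>0$, the AHSS iteration (Bai & Golub, 2007, equation (2.6)) is

$$\begin{bmatrix}\alpha B&E\\-E^*&\beta C\end{bmatrix}x^{(j+1)}=\begin{bmatrix}\frac{\alpha(\alpha-1)}{\alpha+1}B&-\frac{\alpha-1}{\alpha+1}E\\E^*&\beta C\end{bmatrix}x^{(j)}+\begin{bmatrix}\frac{2\alpha}{\alpha+1}f\\2g\end{bmatrix},\qquad j=0,1,2,\ldots.$$

Multiplying the first block row by $(\alpha+1)/\alpha$ turns this into

$$(P+A)x^{(j+1)}=(P-A)x^{(j)}+2b,\qquad P=\begin{bmatrix}\alpha B&\frac1\alpha E\\O&\beta C\end{bmatrix}. \tag{2.1}$$

Put $\mathcal K=P^{-1}A$. Provided that $I+\mathcal K$ is non-singular, which is verified in Theorem 3.1, the iteration matrix is

$$\mathcal L(\alpha,\beta)=(I+\mathcal K)^{-1}(I-\mathcal K).$$

The eigenvalues $\lambda$ of $\mathcal L(\alpha,\beta)$ and $\mu$ of $\mathcal K$ therefore correspond under

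$$\lambda=\frac{1-\mu}{1+\mu},\qquad \mu=\frac{1-\lambda}{1+\lambda}. \tag{2.2}$$

The matrices $C$ and $E^*B^{-1}E$ are Hermitian positive definite, so the eigenvalues of $C^{-1}E^*B^{-1}E$ are positive. We write them as $\sigma_1^2,\ldots,\sigma_q^2$, with

$$0<\sigma_{\min}=\sigma_1\leqslant\cdots\leqslant\sigma_q=\sigma_{\max},\qquad\kappa=\sigma_{\max}^2/\sigma_{\min}^2.$$

Bai and Golub define the $\sigma_k$ as the singular values of $W^*EZ$, where $WW^*=B^{-1}$ and $ZZ^*=C^{-1}$ with $W$ and $Z$ square. The two definitions agree, because $(W^*EZ)^*(W^*EZ)=Z^*E^*B^{-1}EZ$ is similar to $C^{-1}E^*B^{-1}E$.

## 3. Convergence analysis

We begin with the spectrum of $\mathcal K$.

**Lemma 3.1** Let $B$ and $C$ be Hermitian positive definite, let $E$ have full column rank, and let $\alpha,\beta>0$. Put $t_k=\sigma_k^2/(\alpha\beta)$. Then the spectrum of $\mathcal K$ consists of $p-q$ copies of $1/\alpha$ and of $q$ pairs $\mu_k,\mu_k'$ satisfying

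$$\mu_k\mu_k'=t_k,\qquad\mu_k+\mu_k'=\frac{1+t_k}{\alpha},\qquad k=1,2,\ldots,q. \tag{3.1}$$

*Proof.* We have

$$\mu P-A=\begin{bmatrix}(\alpha\mu-1)B&(\mu/\alpha-1)E\\E^*&\beta\mu C\end{bmatrix}.$$

For $\mu\neq1/\alpha$, take the Schur complement of the first block and divide by $\det P=\det(\alpha B)\det(\beta C)$. This gives

$$\begin{aligned}\det(\mu I-\mathcal K)&=\Big(\mu-\frac1\alpha\Big)^{p}\det\Big(\mu I-\frac{\mu/\alpha-1}{\mu-1/\alpha}\cdot\frac{C^{-1}E^*B^{-1}E}{\alpha\beta}\Big)\\&=\Big(\mu-\frac1\alpha\Big)^{p-q}\prod_{k=1}^q\Big(\mu^2-\frac{1+t_k}{\alpha}\,\mu+t_k\Big).\end{aligned}$$

The first and last expressions are polynomials in $\mu$, so they agree for all $\mu$. □

Convergence follows from the signs in (3.1).

**Theorem 3.1** Under the hypotheses of Lemma 3.1, the AHSS iteration is well defined and $\rho(\mathcal L(\alpha,\beta))<1$. Hence it converges to the unique solution of (1.1) from every initial vector.

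*Proof.* Two numbers with positive sum and positive product are either both positive or complex conjugates with positive real part. Thus every eigenvalue $\mu$ of $\mathcal K$ has $\operatorname{Re}\mu>0$. In particular, $\mathcal K$ and $I+\mathcal K$ are non-singular, and so are $A$ and $P+A$. Moreover, $|1-\mu|<|1+\mu|$, so $|\lambda|<1$ by (2.2). The fixed point of (2.1) is $A^{-1}b$. □

We can now prove the main theorem.

**Theorem 3.2** (Bai & Golub, 2007, Theorem 3.2) Let $B$ and $C$ be Hermitian positive definite and let $E$ have full column rank. Put

$$\nu=\sqrt[4]{\kappa},\qquad\tau=\frac12\Big(\nu+\frac1\nu\Big)=\frac{\sigma_{\min}+\sigma_{\max}}{2\sqrt{\sigma_{\min}\sigma_{\max}}}.$$

Then, for all $\alpha,\beta>0$,

$$\rho(\mathcal L(\alpha,\beta))\geqslant\frac{\nu-1}{\nu+1}=\frac{\sqrt{\sigma_{\max}}-\sqrt{\sigma_{\min}}}{\sqrt{\sigma_{\max}}+\sqrt{\sigma_{\min}}},$$

with equality if and only if $\alpha=\tau$ and $\beta=\sigma_{\min}\sigma_{\max}/\tau$.

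*Proof.* **The bound.** Let $r=\rho(\mathcal L(\alpha,\beta))<1$ and $R=(1+r)/(1-r)$. For every eigenvalue $\lambda$ of $\mathcal L(\alpha,\beta)$, both $|1-\lambda|$ and $|1+\lambda|$ lie in $[1-r,1+r]$. By (2.2), every eigenvalue $\mu$ of $\mathcal K$ satisfies $1/R\leqslant|\mu|\leqslant R$. Hence, by (3.1),

$$\nu^4=\frac{t_q}{t_1}=\frac{|\mu_q|\,|\mu_q'|}{|\mu_1|\,|\mu_1'|}\leqslant R^4. \tag{3.2}$$

So $R\geqslant\nu$, that is, $r\geqslant(\nu-1)/(\nu+1)$.

**Necessity.** Equality in (3.2) forces $|\mu_q|=|\mu_q'|=R=\nu$. Now $|\mu|=R$ requires $|1-\lambda|=1+r$. Since $|\lambda|\leqslant r$, this means $\lambda=-r$, that is, $\mu=R$. Thus $\mu_q=\mu_q'=\nu$, and (3.1) reads

$$\nu^2=t_q=\frac{\sigma_{\max}^2}{\alpha\beta},\qquad2\nu=\frac{1+\nu^2}{\alpha}.$$

As $\nu^2=\sigma_{\max}/\sigma_{\min}$, we get $\alpha\beta=\sigma_{\min}\sigma_{\max}$ and $\alpha=\tau$.

**Sufficiency.** For these parameters $1/\nu\leqslant\sqrt{t_k}\leqslant\nu$, and so $\sqrt{t_k}+1/\sqrt{t_k}\leqslant2\alpha$. By (3.1), this says that $(\mu_k+\mu_k')^2\leqslant4\mu_k\mu_k'$. Therefore $\mu_k'=\overline{\mu_k}$, and the corresponding eigenvalues $\lambda_k,\lambda_k'$ of $\mathcal L(\alpha,\beta)$ are conjugate as well. By (2.2) and (3.1),

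$$\lambda_k\lambda_k'=\frac{(1+t_k)-(1+t_k)/\alpha}{(1+t_k)+(1+t_k)/\alpha}=\frac{\alpha-1}{\alpha+1}. \tag{3.3}$$

For $\alpha=\tau$, the right-hand side is $\big(\frac{\nu-1}{\nu+1}\big)^2$. So all the $\lambda_k$ and $\lambda_k'$ have modulus $\frac{\nu-1}{\nu+1}$. The remaining $p-q$ eigenvalues come from $\mu=1/\alpha$ and equal $\frac{\alpha-1}{\alpha+1}=\big(\frac{\nu-1}{\nu+1}\big)^2$, which is no larger. □

We add two observations, neither of which is needed above.

(i) The explicit spectral radius in Bai & Golub (2007, Theorem 3.1 and equation (3.1)) also follows from Lemma 3.1. Identity (3.3) holds for all $\alpha,\beta>0$, and the same substitution gives

$$\lambda_k+\lambda_k'=\frac{2\alpha c_k}{\alpha+1},\qquad c_k=\frac{1-t_k}{1+t_k}=\frac{\alpha\beta-\sigma_k^2}{\alpha\beta+\sigma_k^2}.$$

With $\Delta_k=1-\alpha^2(1-c_k^2)$, the pair is therefore $(\alpha c_k\pm\sqrt{\Delta_k})/(\alpha+1)$. Its larger modulus is

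$$\theta_k=\begin{cases}\dfrac{\alpha|c_k|+\sqrt{\Delta_k}}{\alpha+1}&\text{if }\Delta_k\geqslant0,\\[2ex]\sqrt{\dfrac{\alpha-1}{\alpha+1}}&\text{if }\Delta_k<0.\end{cases}$$

The second case occurs only for $\alpha>1$. By (3.3), $\theta_k\geqslant\big|\frac{\alpha-1}{\alpha+1}\big|^{1/2}\geqslant\big|\frac{\alpha-1}{\alpha+1}\big|$, so the unpaired eigenvalues never exceed the paired ones in modulus. Thus $\rho(\mathcal L(\alpha,\beta))=\max_k\theta_k$.

(ii) Complex parameters, considered for HSS by Gu (2011), cannot improve the convergence factor of the AHSS iteration for (1.1). Let $\alpha,\beta$ be non-zero complex numbers for which $P+A$ is non-singular, and define the iteration by (2.1). The proof of Lemma 3.1 is unchanged, and $t_q/t_1=\kappa$ still holds. If $\rho(\mathcal L(\alpha,\beta))\geqslant1$, the bound of Theorem 3.2 is trivial and strict. Otherwise, the first two parts of its proof apply word for word. The pair in Theorem 3.2 is therefore the unique minimizer in this larger class too.

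## 4. Conclusion

For the saddle-point problem (1.1), with $B$ and $C$ Hermitian positive definite and $E$ of full column rank, the convergence and the optimal parameters of the AHSS iteration both follow from the two relations (3.1). Their signs give convergence, and the product relation gives the sharp bound (3.2). The fourth root of $\kappa$ appears because that bound compares two pairs of eigenvalues.

The argument uses the zero (2,2)-block and the fact that the (1,1)-block of $P$ is a multiple of $B$. It does not determine optimal parameters for the generalized saddle-point problems in Section 6 of Bai & Golub (2007).

## References

Arjevani, Y., Shalev-Shwartz, S. & Shamir, O. (2015) On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833.

Bai, Z.-Z. (2009) Optimal parameters in the HSS-like methods for saddle-point problems. *Numer. Linear Algebra Appl.*, **16**, 447–479.

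Bai, Z.-Z. & Golub, G. H. (2007) Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems. *IMA J. Numer. Anal.*, **27**, 1–23.

Bai, Z.-Z., Golub, G. H. & Ng, M. K. (2003) Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, **24**, 603–626.

Bai, Z.-Z., Golub, G. H. & Pan, J.-Y. (2004) Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems. *Numer. Math.*, **98**, 1–32.

Benzi, M. & Golub, G. H. (2004) A preconditioner for generalized saddle point problems. *SIAM J. Matrix Anal. Appl.*, **26**, 20–41.

Benzi, M., Golub, G. H. & Liesen, J. (2005) Numerical solution of saddle point problems. *Acta Numer.*, **14**, 1–137.

Golub, G. H. & Varga, R. S. (1961) Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II. *Numer. Math.*, **3**, 147–168.

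Gu, G. (2011) HSS method with a complex parameter for the solution of complex linear system. *J. Comput. Math.*, **29**, 441–457.

Kahan, W. (1958) Gauss–Seidel methods of solving large systems of linear equations. *Ph.D. Thesis*, University of Toronto.

Noormohammadi Pour, H. & Sadeghi Goughery, H. (2017) Generalized accelerated Hermitian and skew-Hermitian splitting methods for saddle-point problems. *Numer. Math. Theory Methods Appl.*, **10**, 167–185.

Taussky, O. (1964) Matrices $C$ with $C^n\to0$. *J. Algebra*, **1**, 5–10.

Young, D. M. (1971) *Iterative Solution of Large Linear Systems*. New York: Academic Press.
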